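# Binary Multidimensional Scaling at One Bit per Dimension: Beating a Random Rotation Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*— Binary multidimensional scaling (BMDS) fits the inner products of unit vectors in $\mathbb R^m$ by those of freely chosen $d$-bit codes. We determine the best relative stress that a polynomial-time algorithm can guarantee in the worst case, as $m\to\infty$, for every $d\le m$ and for codes of unrestricted length. In both cases it is attained without looking at the data. For $d=m$, the signs of a random rotation have expected relative stress at most $2-4/\pi+o(1)$. Improving this by any constant is NP-hard, even when a code of zero stress exists. With unrestricted length the threshold is $(1-2/\pi)^2$, attained by random hyperplanes. Both lower bounds follow from one theorem: it is NP-hard to distinguish a whitened subset of a rotated hypercube from a whitened dataset whose every one-dimensional projection is close to a scale mixture of centered Gaussians. The same theorem shows that random rotations have the best worst-case guarantee for iterative quantization at $d=m$, and for scalar quantization with any fixed number of levels.**

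***Index Terms*— Hashing, multidimensional scaling, random rotation, quantization, hardness of approximation.**

## I. Introduction

Learning to hash rests on the premise that a code fitted to the data is better than a random one. Huang and Lin [1] take this premise as far as it goes. Their method, BMDS, imposes no form on the hash function and treats every bit of every item as a variable. They note that the resulting problem is NP-hard, and aim to approximate it with as little relaxation as possible.

This leaves a basic question. *If a very good code exists, how good a code can be found efficiently?* NP-hardness of exact optimization says little about it. It would be consistent with an algorithm that finds a nearly perfect code whenever a perfect one exists.

We answer the question in a setting that is very favorable to learning. Suppose that the data are vertices of a hypercube that has been rotated, and that the hidden bits are balanced and uncorrelated. A linear hash function with one bit per dimension then preserves every distance exactly. We prove that even under this promise, no efficient algorithm can guarantee more than a random rotation does.

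Throughout, optimality is meant in the worst case and as $m\to\infty$. It assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, or $\mathrm P\ne\mathrm{NP}$ for deterministic algorithms. Our contributions are the following.

- We prove that it is NP-hard to distinguish such a hidden hypercube from data that resemble a Gaussian scale mixture in every direction (Theorem 1).
- We derive the exact approximation thresholds of BMDS for all lengths $d\le m$ and for unrestricted length. The lower bounds hold for arbitrary codes, and the matching algorithms are data-independent (Theorems 2 and 3).
- We obtain exact thresholds for two other learning problems: iterative quantization at $d=m$, and choosing a rotation for scalar quantization with a fixed number of levels.

## II. Related Work

Data-dependent methods include *Binary Reconstructive Embedding* [2], which fits distances with kernel hash functions, and *Iterative Quantization* (ITQ) [3], which learns a rotation. Data-independent methods include random hyperplanes [4] and their orthogonalized version [5]. Yi, Caramanis and Price [6] study the number of bits that binary embeddings need. The same division appears in multi-bit quantization, where rotations are either drawn at random [7] or learned [8].

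Exact optimization is known to be hard for graph-based hashing [9] and for hypercube embedding [10]. On the positive side, Kueng and Tropp [11] recover exact sign factorizations in polynomial time under a Schur independence condition. For real-valued scaling with all distances known exactly, roughly doubling the dimension removes spurious local minima of the squared stress [12]. These results do not give an approximation threshold for BMDS.

The closest work concerns a single bit. Maximizing a positive semidefinite form over sign vectors admits a $2/\pi$-approximation [13]. Khot and Naor [14] proved this optimal under the Unique Games Conjecture. Briët, Regev and Saket [15], building on [16], proved it optimal under $\mathrm P\neq\mathrm{NP}$.

Those reductions provide one good sign vector, which accounts for only a $1/m$ fraction of a whitened Gram matrix of rank $m$. We need an entire orthogonal basis of exact sign vectors. The reduction must also produce their Gram matrix without knowing them. To our knowledge, no such result was available.

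Several ingredients are borrowed. Testing for a dominant coefficient with a Rademacher sum is the device of [15], [16]. Encoding logic by group products and masking it follows Barrington [17] and Kilian [18], in the spirit of zero-knowledge PCPs [19]. The tensorization argument adapts that of Dinur and Steurer [20]. The new ingredient is a system of local constraints whose solutions fill a complete Hadamard matrix when a given formula is satisfiable.

## III. Background

Let $X\in\mathbb R^{m\times n}$ have unit columns, and let $x$ be a uniformly random column. We call $X$ *whitened* if $x$ and $-x$ have the same law and $\mathbb E\,xx^T=I/m$. We write $\gamma=2/\pi$, and $Z$ for a standard normal variable.

For a code $Y\in\{-1,1\}^{d\times n}$ and a scale $s$, the *relative stress* is

$$
S_s(Y)=\frac{\|\frac sdY^TY-X^TX\|_F^2}{\|X^TX\|_F^2}. \tag{1}
$$

Minimizing $S_1$ is problem (3) of [1]. The scale-free version maximizes the *explained fraction* $F(Y)=1-\min_sS_s(Y)$.

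For an orthogonal matrix $Q$ with rows $q_j^T$, the ITQ loss and the $L$-level quantization loss are

$$
J(Q)=\mathbb E\Big\|Qx-\frac{\operatorname{sgn}(Qx)}{\sqrt m}\Big\|^2,\qquad
J_L(Q)=\frac1m\sum_{j=1}^m\ \inf_{|\mathcal A|\le L}\mathbb E\operatorname{dist}(\sqrt m\,q_j^Tx,\mathcal A)^2, \tag{2}
$$

where $\mathcal A\subset\mathbb R$. Let $D_L=\inf_{|\mathcal A|\le L}\mathbb E\operatorname{dist}(Z,\mathcal A)^2$ be the Gaussian Lloyd–Max error.

*Definition 1:* A whitened dataset is a *hidden cube* if $\sqrt m\,QX\in\{-1,1\}^{m\times n}$ for some orthogonal $Q$. It is *$\varepsilon$-featureless* if, for every $w$ with $\|w\|^2=m$, there is a coupling in which

$$
\mathbb E\,(w^Tx-\tau Z)^2\le\varepsilon^2, \tag{3}
$$

where $\tau\ge0$ is independent of $Z$ and $\mathbb E\tau^2=1$. The law of $\tau$ may depend on $w$.

A *Hadamard matrix* is a square sign matrix with orthogonal rows. The *Sylvester matrix* on $\mathbb F_2^j$ is the Hadamard matrix with entries $(-1)^{z\cdot\chi}$. We use four published facts.

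*Fact 1* [21]: There is $c_0>0$ for which the following is NP-hard. Given a 3-CNF formula with $M$ clauses, three distinct variables per clause and five occurrences per variable, decide whether it is satisfiable or every assignment violates at least $c_0M$ clauses. We call formulas of the second kind *far from satisfiable*.

*Fact 2* [22, Sec. 8]: For every perfect square $N$, one can construct in polynomial time an 8-regular multigraph on $N$ vertices such that, for every real function $t$ with mean $\bar t$,

$$
\sum_\xi(t_\xi-\bar t)^2\le O(1)\sum_{\text{edges }\{\xi,\xi'\}}(t_\xi-t_{\xi'})^2 .
$$

*Fact 3* [23]: Let $m\geq 3$, and let $R\phi(w)$ be the average of $\phi$ over unit vectors orthogonal to $w$. On spherical harmonics of degree $2j$, the operator $R$ has eigenvalue $(-1)^j\prod_{i=1}^j\frac{2i-1}{m+2i-3}$.

*Fact 4* [24, Thm. 6.9]: Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance $W_2$.

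## IV. Hiding a Rotated Hypercube

We turn a formula from Fact 1 into a dataset in four steps. Constants in $O(\cdot)$ are absolute. The proofs are in the appendices.

### A. Constraints With Uniform Local Records

The first step makes satisfying assignments look locally uniform. This will let us write down the data without knowing an assignment.

Let $\mathcal G$ be the dihedral group of order 8. It is generated by involutions $\alpha,\beta$ such that $\alpha\beta$ has order 4. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce nine new Boolean variables $u_i,u_i',u_i''$ and four *word equations*:

$$
\alpha^{u_1}\alpha^{u_2}\alpha^{1+u_3}=1,\qquad
\alpha^{u_i}\beta^{1+\ell_i}\alpha^{u_i'}\beta^{u_i''}=1\quad(i=1,2,3). \tag{4}
$$

Replace every Boolean variable, original or new, by the sum modulo 2 of three *shares*. The same shares are used at all its occurrences. Each equation becomes

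$$
\theta_1^{b_1+c_1}\cdots\theta_l^{b_l+c_l}=1,\qquad l\in\{9,12\},
$$

with distinct shares $b_i$, constant bits $c_i$ and letters $\theta_i\in\{\alpha,\beta\}$. Give this word its own *states* $p_i\in\mathcal G$, indexed modulo $l$, and replace it by the $l$ *constraints*

$$
p_i=p_{i-1}\theta_i^{\,b_i+c_i}. \tag{5}
$$

From now on, a *variable* is a share or a state. There are $45M$ constraints, with distinct triples of variables. Each variable occurs in at most five constraints.

A *site* is a variable or a constraint. The four sites of a constraint $C$ are its three variables and $C$ itself. Fix a bijection between $\mathcal G$ and $\mathbb F_2^3$. A satisfying assignment gives each site a bit string, its *record*:

- For a share, the record is its value, followed by the state $p_{i-1}$ of each constraint containing it.
- For a state, it is its value, followed by the shares of the two constraints containing it.
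- For the constraint (5), it is $(p_{i-1},b_i)$.

Records have at most 16 bits. For a variable $v$, let $I_v$ be the positions of its record that hold its own value.

A *view* of $C$ is one of its 16 satisfying triples. For each site $v$ of $C$, a view $a$ fills a set $I_{C,v}$ of four positions in the record of $v$. This defines a bijection $a\mapsto a_v\in\mathbb F_2^{I_{C,v}}$. If $v$ is a variable, then $I_v\subset I_{C,v}$.

*Lemma 1: If the formula is far from satisfiable, every assignment violates at least $c_0M$ constraints. If it is satisfiable, there are satisfying assignments $A_\omega$, $\omega\in\mathbb F_2^{30}$, such that the record of each site is uniform when $\omega$ is uniform.*

The constant seed length is important. It keeps the Hadamard matrix below of order $O(M)$, so that violated constraints remain a constant fraction of the construction.

### B. Hadamard Blocks

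Let $r$ be the least even integer with $2^r>7200M$. We give the sites distinct *frequencies* $\xi_v\in\mathbb F_2^r$, so that the four frequencies of each constraint sum to zero.

This can be done greedily. Consider all sets of variables that lie within a single constraint. There are at most $360M$ such sets, and at most 20 contain a given variable. Choose the frequencies of the variables one at a time, keeping the sums over all fully assigned sets distinct. Sets containing the new variable have distinct sums by induction. Collisions with the earlier sets exclude at most $7200M$ choices. Finally, let $\xi_C$ be the sum over the variables of $C$.

The coordinate set is

$$
\Omega=\mathbb F_2^r\times\mathbb F_2^{31},\qquad m_0=|\Omega|=O(M).
$$

Record positions are regarded as the initial positions of $\mathbb F_2^{31}$. We partition $\Omega$ into *cells*. Each variable $v$ has the cell $\{(\xi_v,\chi):\operatorname{supp}\chi\subseteq I_v\}$, and every other coordinate is a cell by itself. Each cell carries its Sylvester matrix, which is $(1)$ for a singleton.

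A *block* $B$ is a union of cells together with a Hadamard matrix whose columns are indexed by that union. We write $|B|$ for its size and extend its rows by zero to vectors in $\mathbb R^\Omega$. There are four kinds of blocks.

1) *Frequency blocks.* For each $\xi\in\mathbb F_2^r$, the block $B_\xi=\{\xi\}\times\mathbb F_2^{31}$ carries the Sylvester matrix.

2) *Constraint blocks.* The block $B_C$ consists of the 64 coordinates $(\xi_v,\chi)$ with $v$ a site of $C$ and $\operatorname{supp}\chi\subseteq I_{C,v}$. A row is specified by a view $a$ and four signs $\sigma_v$ with $\sigma_C=1$ and $\prod_v\sigma_v=1$. Its entries are

$$
h_{a,\sigma}(\xi_v,\chi)=\sigma_v(-1)^{\chi\cdot a_v}. \tag{6}
$$

Two rows have inner product $16\cdot\mathbf 1[a=a']\sum_v\sigma_v\sigma_v'$. Distinct admissible sign patterns differ in exactly two places, so the 64 rows are orthogonal.

3) *Link blocks.* Place the graph of Fact 2 on $\mathbb F_2^r$. For each non-loop edge $\{\xi,\xi'\}$, choose one of the first two standard basis vectors, $e$, with $e\ne\xi+\xi'$. The block consists of the four coordinates

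$$
\{\xi,\ \xi',\ \xi+e,\ \xi'+e\}\times\{e_{31}\},
$$

where $e_{31}$ is the last standard basis vector of $\mathbb F_2^{31}$. It carries the Sylvester matrix of order 4. Up to sign, its rows are exactly the sign vectors with product 1.

4) *Padding blocks.* So far each cell lies in $O(1)$ blocks. Add copies of individual cells as blocks until every cell lies in exactly $\Delta$ blocks, where $\Delta$ is an absolute constant.

Every row of a block restricts, on each of its cells, to a Sylvester row of that cell up to sign. Two rows *agree* on a cell if they restrict to the same Sylvester row up to sign.

*Lemma 2: If the formula is satisfiable, there is a Hadamard matrix $W$ with columns indexed by $\Omega$ such that each row of $W$, restricted to any block, is a row of that block up to sign.*

For the converse, let $\{\varphi_j\}$ be the orthonormal basis of $\mathbb R^\Omega$ formed by the normalized Sylvester rows of all cells. For pairs $(B,h)$ with $h$ a row of $B$, define a nonnegative matrix and a norm:

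$$
P_{j,(B,h)}=\frac{|\varphi_j^Th|}{\sqrt{\Delta|B|}},\qquad
\|f\|_*^2=\sum_B\Big(\sum_h|f(B,h)|\Big)^2. \tag{7}
$$

*Lemma 3: There is an absolute constant $\lambda<1$ such that, if the formula is far from satisfiable, then $\|Pf\|\le\lambda\|f\|_*$ for all $f\ge0$.*

### C. Gap Amplification

Fix an integer $k$ and put $m=m_0^k$. The *product blocks* on $\Omega^k$ are the products $\mathbf B=B_1\times\cdots\times B_k$, with rows $\mathbf h=h_1\otimes\cdots\otimes h_k$. Their matrices are Hadamard, and each coordinate lies in exactly $\Delta^k$ of them.

*Lemma 4: If the formula is far from satisfiable, every $w\in\mathbb R^m$ satisfies*

$$
\sum_{\mathbf B}\ \max_{\mathbf h\text{ a row of }\mathbf B}\frac{(w^T\mathbf h)^2}{\Delta^k|\mathbf B|}\le\lambda^{2k}\|w\|^2. \tag{8}
$$

With a sum over rows in place of the maximum, the left side would equal $\|w\|^2$. Thus every direction spreads most of its energy over many rows within blocks.

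### D. Data Generation

Choose a product block with probability $|\mathbf B|/(\Delta^km)$. Choose independent uniform signs $g_{\mathbf h}$ for its rows, and set

$$
x=\frac1{|\mathbf B|}\sum_{\mathbf h}g_{\mathbf h}\mathbf h. \tag{9}
$$

A projection of $x$ is then a Rademacher sum on each block. For a satisfiable formula, Lemma 2 gives a whole basis of directions in which this sum has a single term. For a formula that is far from satisfiable, Lemma 4 lets us apply the central limit theorem in every direction.

*Theorem 1: For every fixed $\varepsilon>0$, it is NP-hard to distinguish hidden cubes from $\varepsilon$-featureless datasets. This holds for whitened datasets with rational entries and $n\le C(\varepsilon)m$ points.*

### E. Complexity Analysis

Product blocks have size at most $b=2^{31k}$. List each outcome $(\mathbf B,g)$ of (9) exactly $|\mathbf B|\,2^{b-|\mathbf B|}$ times. A uniform column of the resulting matrix has the law (9), and $n=2^b\Delta^km$. The integer $k$ will depend only on $\varepsilon$. The reduction therefore runs in deterministic polynomial time, although its constants are very large.

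## V. Comparison With Data-Independent Methods

### A. Limits of Learning

*Theorem 2: Fix $\delta>0$ and $L\ge2$. It is NP-hard to distinguish hidden cubes from whitened datasets on which every code $Y$, of every length $d$, satisfies*

$$
S_1(Y)\ge\frac md+1-2\gamma-\delta,\qquad S_1(Y)\ge(1-\gamma)^2-\delta,\qquad F(Y)\le(\gamma^2+\delta)\frac dm, \tag{10}
$$

*and every orthogonal $Q$ satisfies*

$$
J(Q)\ge2-2\sqrt\gamma-\delta,\qquad J_L(Q)\ge D_L-\delta. \tag{11}
$$

*On a hidden cube, for each $d\le m$ some code has $S_1=m/d-1$ and $F=d/m$, and some $Q$ has $J(Q)=J_L(Q)=0$.*

The stress of a code can be evaluated efficiently. Hence an algorithm that improves on (10) for all hidden cubes would decide an NP-hard problem.

### B. Guarantees Without Learning

*Theorem 3: Let $X$ be any dataset of unit vectors in $\mathbb R^m$, $m\ge3$. Let $Q$ be a uniformly random orthogonal matrix, and let $Y$ consist of the first $d\le m$ rows of $\operatorname{sgn}(QX)$. Then*

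$$
\mathbb ES_1(Y)\le\frac md+1-2\gamma+\frac4m,\qquad \mathbb EF(Y)\ge\gamma^2\frac dm\Big(1-\frac4m\Big). \tag{12}
$$

*As $m\to\infty$, uniformly in $X$, we have $\mathbb EJ(Q)=2-2\sqrt\gamma+o(1)$ and $\mathbb EJ_L(Q)\le D_L+o(1)$. For any $d$, the code given by $d$ independent random hyperplanes satisfies $\mathbb ES_1\le(1-\gamma)^2+m/d$.*

The statements after (12) are standard and are included for comparison. Table I collects the matching bounds.

TABLE I
Sharp Worst-Case Thresholds as $m\to\infty$

| Objective | Optimum on a hidden cube | Best efficient guarantee | Attained by |
|---|---|---|---|
| Stress, $d=m$ | $0$ | $2-4/\pi\approx0.727$ | random rotation |
| Stress, $d\le m$ | $m/d-1$ | $m/d+1-4/\pi$ | random rotation |
| Stress, unrestricted length | $0$ | $(1-2/\pi)^2\approx0.132$ | random hyperplanes |
| Explained fraction, $d\le m$ | $d/m$ | $(4/\pi^2)\,d/m$ | random rotation |
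| ITQ loss, $d=m$ | $0$ | $2-2\sqrt{2/\pi}\approx0.404$ | random rotation |
| $L$-level loss, fixed $L\geq2$ | $0$ | $D_L$ | random rotation |

For a prescribed length $d>m$, our upper and lower bounds on stress differ by at most $m/d+\delta$. We do not determine the exact threshold when $d/m$ is a fixed number greater than one.

### C. The Role of Independent Bits

The analysis in [1] assumes independent, uniform bits. In a hidden cube, the bits $y=\sqrt m\,Qx$ are uniform and 3-wise independent. Indeed, they are uncorrelated, and their odd moments vanish by symmetry.

One more order of independence makes the problem easy, by the classical fourth-moment method [25]. If the bits are 4-wise independent, then for $z=\sqrt m\,x$ and any symmetric matrix $A$,

$$
\operatorname{tr}(A)I+2A-\mathbb E\big[(z^TAz)zz^T\big]=2\sum_j(q_j^TAq_j)\,q_jq_j^T.
$$

For a random $A$ the eigenvalues are distinct, so one eigendecomposition recovers the code. Thus 4-wise independence allows exact recovery, while 3-wise independence allows no worst-case improvement over a random rotation.

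## VI. Conclusion

We have determined the worst-case approximability of BMDS for $d\le m$ and for unrestricted length. Even when the data are a rotated binary code, efficient learning guarantees no more than random hashing does. The same holds for learning a rotation before scalar quantization. These results concern the objectives (1) and (2), and do not bound retrieval accuracy or performance on typical data. They show that a guarantee of improvement over random hashing, in these settings, needs an assumption beyond the existence of an exact code with balanced, uncorrelated bits.

## Appendix A: Proof of Lemma 1

*Proof:* The abelianization of $\mathcal G$ is $\mathbb F_2^2$, with the images of $\alpha,\beta$ as a basis. Hence $\alpha^u\beta^z\alpha^{u'}\beta^{u''}=1$ forces $u'=u$ and $u''=z$. Given these equalities, the equation fails exactly when $u=z=1$.

Thus (4) is solvable exactly when there are $u_i\le\ell_i$ with odd sum, that is, when the clause is true. The constraints (5) of a word imply its equation. Any assignment therefore violates a constraint in each clause falsified by the sums of its shares. This proves the first claim.

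Now fix a solution of all the equations (4). Divide the Boolean variables into six types: original, $u_1$, $u_2$, $u_3$, singly primed and doubly primed. The variables of any one word have different types. Give each type two seed bits $\rho,\rho'$, and share a variable of value $z$ as

$$
(\rho,\ \rho',\ z+\rho+\rho').
$$

Any two distinct shares in a word are then independent and uniform.

Divide the words into six types as well. A word containing an original variable gets the number, from 1 to 5, of that occurrence of the variable. All other words get type 6. Words containing a common share have different types. Give each type three further seed bits, which specify the initial state $p_0$ of its words. Determine the other states by (5). Each cycle closes because its word equation holds. In total we have used $12+18=30$ bits.

Condition on all shares. Each state is its word's initial state times a fixed group element. So each state is uniform, and states taken from words of different types are mutually independent. This proves uniformity for the records of shares and of constraints. The record of a state consists of that state and two distinct shares of one word, so it is uniform too. □

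## Appendix B: Proof of Lemma 2

*Proof:* Append a 31st bit to the seed, on which $A_\omega$ does not depend. For each site $v$, the map from the first 30 bits to the record of $v$ has fibers of equal size, by Lemma 1. It therefore extends to a bijection $\Phi_{\xi_v}$ of $\mathbb F_2^{31}$ whose output begins with that record and ends with $\omega_{31}$. This is consistent because distinct sites have distinct frequencies. For every other frequency, let $\Phi_\xi$ be the identity.

For $\eta\in\mathbb F_2^r$ and $\omega\in\mathbb F_2^{31}$, define

$$
W_{(\eta,\omega),(\xi,\chi)}=(-1)^{\xi\cdot\eta+\chi\cdot\Phi_\xi(\omega)}. \tag{13}
$$

Columns with different $\xi$ are orthogonal, by summing over $\eta$. Columns with the same $\xi$ and different $\chi$ are orthogonal because $\Phi_\xi$ is a bijection. So the square matrix $W$ is Hadamard.

Fix a row $(\eta,\omega)$. On a frequency block or a padding block, it is a Sylvester row up to sign. On a link block its entries have product 1, since the four frequencies sum to zero and $e_{31}\cdot\Phi_\xi(\omega)=\omega_{31}$ for all $\xi$.

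On $B_C$ the row has the form (6), with the view given by $A_\omega$ and with $\sigma_v=(-1)^{\xi_v\cdot\eta}$. These four signs have product 1. Negating all of them if necessary gives $\sigma_C=1$. □

## Appendix C: Proof of Lemma 3

*Proof:* Fix the sums $\sum_hf(B,h)$, and write them as $\sqrt{|B|}\,t_B$ with $t_B\ge0$. Since $\|Pf\|$ is convex in $f$, we may assume that each block puts all its weight on one selected row.

If $\varphi_j$ belongs to the cell $T$, then

$$
(Pf)_j=\sqrt{|T|/\Delta}\ \sum t_B,
$$

where the sum is over blocks containing $T$ whose selected row is parallel to $\varphi_j$ on $T$. Also, $\|f\|_*^2=\sum_T|T|\sum_{B\supseteq T}t_B^2$. Each cell lies in exactly $\Delta$ blocks, so

$$
\mathcal E:=\|f\|_*^2-\|Pf\|^2=\sum_T\frac{|T|}{2\Delta}\sum_{B,B'\supseteq T}
\begin{cases}(t_B-t_{B'})^2&\text{if the rows agree on }T,\\ t_B^2+t_{B'}^2&\text{otherwise.}\end{cases} \tag{14}
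$$

The inner sum is over ordered pairs. In particular, the sum of $(t_B-t_{B'})^2$ over unordered intersecting pairs is at most $\Delta\mathcal E$.

We first show that $t$ is nearly constant. For each non-loop edge $\{\xi,\xi'\}$, its link block meets both $B_\xi$ and $B_{\xi'}$. Hence

$$
\sum_{\text{edges }\{\xi,\xi'\}}(t_{B_\xi}-t_{B_{\xi'}})^2\le2\Delta\mathcal E.
$$

Let $\bar t$ be the mean of $t$ over frequency blocks. Fact 2 gives $\sum_\xi(t_{B_\xi}-\bar t)^2=O(\mathcal E)$. Every block meets a frequency block, and each frequency block meets $O(1)$ blocks. Therefore

$$
\sum_B(t_B-\bar t)^2=O(\mathcal E). \tag{15}
$$

We next show that $\bar t$ is small. The selected row of $B_{\xi_v}$ is indexed by a string in $\mathbb F_2^{31}$. Assign to each variable $v$ the value in positions $I_v$ of that string. By Lemma 1, the set $\mathcal V$ of violated constraints has at least $c_0M$ elements.

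For $C\in\mathcal V$, the selected view satisfies $C$, so it differs from this assignment at some variable $v$. The selected rows of $B_C$ and $B_{\xi_v}$ then disagree on the cell of $v$. By (14), $\sum_{C\in\mathcal V}t_{B_C}^2\le\Delta\mathcal E$. Together with (15), this gives

$$
c_0M\,\bar t^{\,2}\le2\sum_{C\in\mathcal V}t_{B_C}^2+2\sum_{C\in\mathcal V}(t_{B_C}-\bar t)^2=O(\mathcal E).
$$

There are $O(M)$ blocks, each of size $O(1)$. Using (15) again,

$$
\|f\|_*^2=\sum_B|B|t_B^2\le C_1\mathcal E
$$

for an absolute constant $C_1>1$. The lemma follows with $\lambda^2=1-1/C_1$. □

## Appendix D: Proof of Lemma 4

*Proof:* Define $\|\cdot\|_*$ on product blocks as in (7). We first show that bounds of the form in Lemma 3 multiply.

Let nonnegative matrices $P_1,P_2$ satisfy such bounds with constants $\lambda_1,\lambda_2$. For $f\ge0$, put $u(B_1,h_1,\cdot)=P_2f(B_1,h_1,\cdot,\cdot)$, which is nonnegative. Then

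$$
\begin{aligned}
\|(P_1\otimes P_2)f\|^2
&=\sum_j\|P_1u(\cdot,\cdot,j)\|^2
\le\lambda_1^2\sum_{B_1}\sum_j\Big(\sum_{h_1}u(B_1,h_1,j)\Big)^2\\
&=\lambda_1^2\sum_{B_1}\Big\|P_2\sum_{h_1}f(B_1,h_1,\cdot,\cdot)\Big\|^2
\le\lambda_1^2\lambda_2^2\|f\|_*^2 .
\end{aligned}
$$

By induction, $\|P^{\otimes k}f\|\le\lambda^k\|f\|_*$ for all $f\ge0$.

Write $\hat{\mathbf h}=\mathbf h/\sqrt{\Delta^k|\mathbf B|}$. In each product block select a row attaining the maximum in (8). Set $f(\mathbf B,\mathbf h)=w^T\hat{\mathbf h}$ on the selected rows and $f=0$ elsewhere. The left side of (8) equals

$$
\|f\|_*^2=w^T\sum_{\mathbf B,\mathbf h}f(\mathbf B,\mathbf h)\,\hat{\mathbf h}.
$$

Expand the vector on the right in the orthonormal basis $\varphi_{j_1}\otimes\cdots\otimes\varphi_{j_k}$. Its coefficients are bounded in absolute value by the entries of $P^{\otimes k}|f|$. Thus $\|f\|_*^2\le\|w\|\,\lambda^k\|f\|_*$, which gives (8). □

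## Appendix E: Proof of Theorem 1

*Proof:* The rows of $\mathbf B$ are orthogonal with squared norm $|\mathbf B|$, so (9) is a unit vector. Its law is symmetric. Given $\mathbf B$, its second-moment matrix is $1/|\mathbf B|$ times the coordinate projection onto $\mathbf B$. Each coordinate lies in $\Delta^k$ blocks, so $\mathbb E\,xx^T=I/m$. Hence the dataset is whitened.

Suppose that the formula is satisfiable. By Lemma 2, each row $w$ of $W^{\otimes k}$ restricts on $\mathbf B$ to $\pm\mathbf h$ for one of its rows. Then $w^Tx=\pm g_{\mathbf h}$. The orthogonal matrix $Q=W^{\otimes k}/\sqrt m$ shows that the dataset is a hidden cube.

Suppose that the formula is far from satisfiable, and let $\|w\|^2=m$. Given $\mathbf B$,

$$
w^Tx=\sum_{\mathbf h}g_{\mathbf h}\kappa_{\mathbf h},\qquad \kappa_{\mathbf h}=\frac{w^T\mathbf h}{|\mathbf B|}.
$$

Since the dataset is whitened, and by Lemma 4,

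$$
\mathbb E\|\kappa\|^2=1,\qquad \mathbb E\|\kappa\|_\infty^2\le\lambda^{2k}. \tag{16}
$$

By Lindeberg's central limit theorem and Fact 4, there is $\zeta=\zeta(\varepsilon)>0$ with the following property. For any vector $\kappa$, of any length, with $\|\kappa\|_\infty\le\zeta\|\kappa\|$,

$$
W_2^2\big(g^T\kappa,\ \|\kappa\|Z\big)\le\tfrac12\varepsilon^2\|\kappa\|^2.
$$

For all other $\kappa$, the independent coupling has cost $2\|\kappa\|^2\le2\|\kappa\|_\infty^2/\zeta^2$.

Use these couplings conditionally on $\mathbf B$, and put $\tau=\|\kappa\|$. The conditional law of $Z$ is always standard normal, so $Z$ is independent of $\tau$. By (16), $\mathbb E\tau^2=1$ and

$$
\mathbb E(w^Tx-\tau Z)^2\le\tfrac12\varepsilon^2+2\lambda^{2k}/\zeta^2.
$$

Choose $k=k(\varepsilon)$ to make this at most $\varepsilon^2$. The dataset is then $\varepsilon$-featureless. Fact 1 and Section IV-E complete the proof. □

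## Appendix F: Proof of Theorem 2

*Proof:* Put $G=X^TX$ and $K=Y^TY/d$. For whitened data, $\|G\|_F^2=n^2/m$.

Let $X$ be $\varepsilon$-featureless. For $\|w\|^2=m$, (3) gives

$$
\mathbb E|w^Tx|\le\sqrt\gamma\ \mathbb E\tau+\varepsilon\le\sqrt\gamma+\varepsilon. \tag{17}
$$

Write $\gamma'=(\sqrt\gamma+\varepsilon)^2$, and take $\varepsilon$ small enough that $\gamma'<1$. For every $y\in\{-1,1\}^n$,

$$
\|Xy\|=\max_{\|u\|=1}\sum_iy_i\,u^Tx_i\le n\sqrt{\gamma'/m}.
$$

Averaging the squares over the rows of $Y$ gives $0\le\langle K,G\rangle\le\gamma'\|G\|_F^2$. Also, $K$ has trace $n$ and rank at most $d$, so $\|K\|_F^2\ge n^2/d$. It follows that

$$
S_1(Y)\ge1-2\gamma'+\frac md,\qquad
F(Y)=\frac{\langle K,G\rangle^2}{\|K\|_F^2\|G\|_F^2}\le\gamma'^2\frac dm.
$$

Moreover, $\langle G-K,G\rangle\ge(1-\gamma')\|G\|_F^2$. The Cauchy–Schwarz inequality gives $S_1(Y)\ge(1-\gamma')^2$.

Expanding the square in (2) yields

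$$
J(Q)=2-\frac2m\sum_j\mathbb E|\sqrt m\,q_j^Tx|, \tag{18}
$$

which is at least $2-2\sqrt\gamma-2\varepsilon$ by (17).

For $|\mathcal A|\le L$, conditioning on $\tau$ gives $\mathbb E\operatorname{dist}(\tau Z,\mathcal A)^2\ge D_L\mathbb E\tau^2=D_L$. Distance to $\mathcal A$ is 1-Lipschitz, so (3) implies $J_L(Q)\ge(\sqrt{D_L}-\varepsilon)^2$ when $\varepsilon\le\sqrt{D_L}$. For small enough $\varepsilon$, all of (10) and (11) hold, and Theorem 1 gives the hardness.

On a hidden cube, the hidden rotation has $J=J_L=0$. Let $Y$ consist of $d$ rows of $\sqrt m\,QX$. All $m$ rows are mutually orthogonal, so $\|K\|_F^2=n^2/d$ and $\langle K,G\rangle=n^2/m$. These give $S_1=m/d-1$ and $F=d/m$. □

## Appendix G: Proof of Theorem 3

*Proof:* Fix unit vectors $x,x'$ with inner product $t=\cos\vartheta$, and put $\phi(w)=\operatorname{sgn}(w^Tx)\operatorname{sgn}(w^Tx')$. For $w$ uniform on the unit sphere, the mean of $\phi$ is $\psi(t)=\gamma\arcsin t$ [4]. For $t\neq0$,

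$$
\gamma\le\psi(t)/t\le1. \tag{19}
$$

Choose coordinates so that $x,x'=\cos(\vartheta/2)e_1\pm\sin(\vartheta/2)e_2$. The degree-two harmonic $H(w)=w_1^2-w_2^2$ satisfies

$$
\mathbb EH^2=\frac4{m(m+2)},\qquad \mathbb E\,\phi H=\frac{2\gamma\sin\vartheta}{m}.
$$

For the second identity, use $\mathbb E(w_1^2+w_2^2)=2/m$ and integrate over the polar angle of $(w_1,w_2)$. The function $\phi$ is negative when this angle is within $\vartheta/2$ of $\pm\pi/2$.

Hence the degree-two component of $\phi$ has squared norm at least $\gamma^2(1-t^2)$. The function $\phi$ is even and has norm 1. For distinct rows of $Q$, Fact 3 therefore gives

$$
\mathbb E\,\phi(q_1)\phi(q_2)=\langle\phi,R\phi\rangle\le\psi(t)^2-\frac{\gamma^2(1-t^2)}m+\frac3{m^2-1}. \tag{20}
$$

Let a bar denote the average over all ordered pairs of columns, and put $\nu=\overline{t^2}$. Then $\nu=\|\mathbb E\,xx^T\|_F^2\ge1/m$. The average $U$ of the right side of (20) is nonnegative, because $\overline{\psi^2}\ge\gamma^2\nu$.

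The entry of $K=Y^TY/d$ for the pair $x,x'$ is $\frac1d\sum_{j\le d}\phi(q_j)$. Its mean is $\psi(t)$. Its second moment, averaged over pairs, is at most $1/d+(1-1/d)U\le1/d+U$. For $0\le s\le1$, we obtain

$$
\nu\,\mathbb ES_s(Y)\le\overline{(t-s\psi)^2}+s^2\Big(\frac1d-\frac{\gamma^2}m+\frac{\gamma^2\nu}m+\frac3{m^2-1}\Big).
$$

By (19), the first term is at most $(1-s\gamma)^2\nu$. Divide by $\nu$, and use $1/\nu\le m$, $d\le m$ and $m\ge3$. This gives

$$
\mathbb ES_s(Y)\le1-2s\gamma+s^2\frac md+\frac{4s^2}m.
$$

Taking $s=1$ and $s=\gamma d/m$ proves (12).

For independent hyperplanes, each entry of $K$ has mean $\psi(t)$ and variance at most $1/d$. Therefore $\mathbb ES_1\le(1-\gamma)^2+1/(d\nu)\le(1-\gamma)^2+m/d$.

Finally, the law of $\sqrt m\,q_j^Tx$ does not depend on the unit vector $x$, and it tends to the standard normal law in $W_2$ by Fact 4. The claim for $J$ follows from (18). The claim for $J_L$ follows by using an optimal Gaussian quantizer in every coordinate. □
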